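\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\PP}{\mathcal P}
\newcommand{\PB}{\overline{\mathcal P}}
\newcommand{\NN}{\mathbb N_0}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Approximate goodness-of-fit tests for rational generalized Poisson families can be made exact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of fit to generalized Poisson distributions are usually calibrated by the bootstrap, since conditioning on a sufficient statistic may leave no power. We show that the calibration error can be removed, whatever the test statistic. We consider families whose recursion coefficients are polynomials in the parameters, have at most linearly growing degree, decay geometrically and determine the parameters rationally. Examples are the negative binomial, Poisson--Poisson and Poisson--Tweedie families. Suppose that a test based on $n$ observations has size error $\eps$ near a compact set of parameters. Then there is a randomized test based on $(1+\delta)n$ observations that has exactly the nominal size at every null law. Outside an event that is exponentially unlikely on the compact set, the two test functions differ by $O(\eps^\gamma+e^{-cn})$, for any $\gamma<\delta/(1+\delta)$. For families closed under exponential tilting, no exponent above $\delta/(1+\delta)$ is possible. Consequently, every $p$-value that is asymptotically uniform, locally uniformly in the parameters, has an exactly uniform version that costs $o(n)$ observations. The two are asymptotically equal under the null hypothesis, under fixed alternatives outside the algebraic closure of the family, and under alternatives with a bounded moment of order above one that approach a null law at any rate.
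\end{abstract}

\section{Introduction}

Many of the standard models for overdispersed counts are generalized Poisson (GP) distributions in the sense of Meintanis \cite{M}. Their probabilities obey a linear recursion, and Batsidis, Milo\v{s}evi\'c and Jim\'enez-Gamero \cite{BMJ} use a weighted norm of its empirical residuals to test goodness-of-fit (gof). The null law of that statistic depends on the unknown parameters, as do those of its competitors. All these tests are therefore calibrated by a parametric bootstrap, which is justified only in the limit. In the simulations of \cite{BMJ} with $n=50$, a nominal size of $5\%$ can correspond to an empirical size of $1\%$.

One would prefer an \emph{exact} (or similar) test, whose rejection probability equals $\alpha$ at every null law. The usual way to get one is to condition on a sufficient statistic. This works in full exponential families (Diaconis and Sturmfels \cite{DS}), where it agrees asymptotically with the bootstrap for common statistics (Lockhart \cite{Lo}). It already fails for the two-parameter negative binomial family. There the order statistics are minimal sufficient, so a conditional test has power $\alpha$ against every alternative. Barber and Janson \cite{BJ} deal with such models by conditioning on an approximately sufficient statistic. Their method accepts any test statistic, but is approximate. Maximizing a $p$-value over the nuisance parameters (Berger and Boos \cite{BB}) controls the level, but is in general conservative.

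Exact tests that do not come from conditioning have also been studied. Wijsman \cite{W} constructed them in incomplete exponential families, and Linnik \cite{Li} described them through ideals of analytic functions. For multinomial data, McCormack \cite{Mc} characterizes the existence of nontrivial unbiased tests by treating the power function as a polynomial, a point of view that we adopt. These works are mainly concerned with the existence and description of such tests. They leave open whether an exact test can be found close to a \emph{given} approximate one.

This paper answers that question for the GP families satisfying Assumption \ref{A} below, which we call rational. The main result is a finite sample bound that holds for all tests at once. With a proportion $\delta$ of additional observations, a size error $\eps$ near a compact set of parameters can be removed by changing the test function by $O(\eps^\gamma+e^{-cn})$ on typical samples, for any $\gamma<\delta/(1+\delta)$. The test statistic need not have a limit law. Its weights may depend on the data, and it may use a growing number of cells. Since the bound holds sample by sample, it also controls the power against alternatives that are not contiguous to the null hypothesis. The threshold $\delta/(1+\delta)$ is sharp for families closed under exponential tilting, and we give a GP family that is not rational for which all exact tests are powerless. The results are existence theorems for randomized tests; we do not provide a practical algorithm.

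Section \ref{s:fam} introduces the families, and Section \ref{s:res} states the results. Section \ref{s:ex} applies them to specific GP distributions and to the tests of \cite{BMJ}. Section \ref{s:con} concludes. The proofs are in the Appendix.

We use the following notation. The observations $X_1,X_2,\ldots$ are independent copies of a variable $X$ with values in $\NN=\{0,1,\ldots\}$, and $\hat p=(\hat p_0,\hat p_1,\ldots)$ is the vector of relative frequencies of $X_1,\ldots,X_n$. When $X$ has law $Q$ we write $\Pr_Q$ and $E_Q$. Distances between laws are in total variation. The indicator of $A$ is $I(A)$, the Euclidean norm is $|\cdot|$, $\|z\|_1=\sum_k|z_k|$ and $\ii=\sqrt{-1}$. The positive constants $c$ and $C$ may change from line to line.

\section{The null families}\label{s:fam}

Let $\Xi\subset\RR^d$ be open, and let $\PP=\{P_\vt:\vt\in\Xi\}$ be a family of laws on $\NN$ whose probabilities $p_k=p_k(\vt)$ are positive and satisfy
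\begin{equation}\label{rec}
(k+1)p_{k+1}=\sum_{u=0}^k a_{k-u}(\vt)\,p_u,\qquad k\ge0 .
\end{equation}
This is the GP recursion. In the notation of \cite{BMJ}, $a_k=\lambda q_k(\theta)$, and $\vt$ is any convenient reparametrization of $(\lambda,\theta)$. We write $E_\vt$ for expectation under $P_\vt$.

\begin{assump}\label{A}
\begin{enumerate}\itemsep0pt
\item[(i)] For some positive integer $D$, each $a_k$ is a real polynomial in $\vt$ of degree at most $D(k+1)$.
\item[(ii)] Each point of $\Xi$ has a neighbourhood in $\CC^d$ on which $|a_k|\le C\tau^k$ for all $k$, for some $C$ and some $\tau<1$.
\item[(iii)] The coordinates of $\vt$ are real rational functions of finitely many of the $a_k(\vt)$, with denominators that do not vanish on $\Xi$.
\end{enumerate}
\end{assump}

Put $R_k(\vt)=p_k(\vt)/p_0(\vt)$. By \eqref{rec} and (i), $R_k$ is a polynomial of degree at most $Dk$. By (ii), $|R_k|$ is locally bounded by the coefficient of $t^k$ in $(1-\tau t)^{-C/\tau}$. Hence the $R_k$ also satisfy (ii), with other constants. Conversely, \eqref{rec} expresses $a_k$ as a polynomial in $R_1,\ldots,R_{k+1}$. So (iii) gives real homogeneous polynomials $h_0,\ldots,h_d$ of equal degree, in finitely many probabilities $p_0,\ldots,p_{K_0}$, such that
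\begin{equation}\label{rho0}
h_0(P_\vt)\ne0\quad\text{and}\quad\rho^0(P_\vt)=\vt\quad\text{for all }\vt\in\Xi,\qquad\text{where }\rho^0=(h_1,\ldots,h_d)/h_0 .
\end{equation}

The \emph{algebraic closure} $\PB$ is the set of laws on $\NN$ that satisfy every homogeneous polynomial equation, in finitely many probabilities, that holds throughout $\PP$. Every law that solves \eqref{rec} for some $\vt\in\RR^d$ belongs to $\PB$, because a polynomial in $\vt$ that vanishes on $\Xi$ is zero. In the other direction, the polynomials $h_0^{Dk}\{p_k-p_0R_k(\rho^0)\}$ vanish on $\PP$. Therefore
\begin{equation}\label{clos}
\text{every $Q\in\PB$ with $h_0(Q)\ne0$ solves \eqref{rec} with $\vt=\rho^0(Q)$.}
\end{equation}

The next assumption is used only for the negative results. It holds in all our examples.

\begin{assump}\label{T}
For every $\vt\in\Xi$ and $0<t<1$, the law with probabilities proportional to $t^kp_k(\vt)$ belongs to $\PP$.
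\end{assump}

A test based on $n$ observations is a function $\phi:\NN^n\to[0,1]$, which gives the probability of rejection. It is \emph{exact of size $\alpha$} on a set of laws if $E_Q\phi=\alpha$ for every $Q$ in that set. For $N\ge n$, we regard $\phi$ as a function on $\NN^N$ that ignores the last $N-n$ arguments.

\section{Exact versions of approximate tests}\label{s:res}

\begin{theorem}\label{main}
Suppose that Assumption \ref{A} holds. Let $W\subset\Xi$ be compact, and let $W'\subset\Xi$ be a neighbourhood of $W$. Let $\alpha\in(0,1)$, $\delta>0$ and $0<\gamma<\delta/(1+\delta)$, and put $N=\lceil(1+\delta)n\rceil$. There are constants $c,C>0$ and sets $\mathcal E_n\subset\NN^N$ such that the following holds for every $n$.
\begin{enumerate}
\item[(a)] Let $\phi$ be any test based on $n$ observations, and put
\[
\eps=\sup_{\vt\in W'}|E_\vt\phi-\alpha|,\qquad \Delta=C\eps^\gamma+Ce^{-cn}.
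\]
There is a test $\psi$ based on $N$ observations, exact of size $\alpha$ on $\PB$, such that
\[
|\psi(x)-\phi(x)|\le\Delta\quad\text{for all }x\in\mathcal E_n,\qquad |\psi(x)-\alpha|\le\Delta\quad\text{for all }x\notin\mathcal E_n .
\]
\item[(b)] If $Q$ is within distance $c$ of $\{P_\vt:\vt\in W\}$, then
$\Pr_Q(\mathcal E_n^c)\le Ce^{-cn}+N\,Q(X>cn)$.
\end{enumerate}
\end{theorem}

The constants and the sets $\mathcal E_n$ do not depend on $\phi$. The size of $\phi$ is controlled only on $W'$, whereas $\psi$ is exact on the whole family. For $Q=P_\vt$ with $\vt\in W$, the bound in (b) is exponentially small.

We next let $\delta$ tend to zero. Let $U_n\in[0,1]$ be a $p$-value based on $X_1,\ldots,X_n$, possibly randomized. We call the sequence $(U_n)$ \emph{regular} if it converges in law to the uniform distribution under $P_{\vt_n}$ whenever $\vt_n\to\vt\in\Xi$.

\begin{theorem}\label{pval}
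Suppose that Assumption \ref{A} holds and that $(U_n)$ is regular. There are integers $n_N\le N$ with $n_N/N\to1$, and randomized $p$-values $\tilde U_N$ based on $X_1,\ldots,X_N$, with the following properties.
\begin{enumerate}
\item[(a)] For every $N$, $\tilde U_N$ is exactly uniform on $[0,1]$ under every law in $\PB$.
\item[(b)] Let $X_1,\ldots,X_N$ have law $Q_N$, where $Q_N\to Q$. Suppose that either $Q\notin\PB$, or $Q\in\PP$ and $\sup_NE_{Q_N}(X^s)<\infty$ for some $s>1$. Then $\tilde U_N-U_{n_N}\to0$ in probability.
\end{enumerate}
\end{theorem}

Regularity along $(n_N)$ is clearly necessary for (a) and (b) to hold together. Part (b) places no restriction on the rate of convergence of $Q_N$.

Theorem \ref{pval} also covers tests at a single level. Suppose that $E_\vt\phi_n\to\alpha$ uniformly on compact sets. Draw $U_n$ uniformly from $[0,\alpha]$ if $\phi_n$ rejects, and from $(\alpha,1]$ otherwise. Then $I(\tilde U_N\le\alpha)$ is exact, and along every sequence in (b) it takes the same decision as $\phi_{n_N}$ with probability tending to one.

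The next result shows that the exponent in Theorem \ref{main}, the loss of $o(N)$ observations and the role of $\PB$ are all forced.

\begin{theorem}\label{sharp}
Suppose that Assumptions \ref{A} and \ref{T} hold. Let $\vt_0\in\Xi$, $\alpha\in(0,1)$ and $\alpha_*=\min(\alpha,1-\alpha)$.
\begin{enumerate}
\item[(a)] A test that is exact of size $\alpha$ on $\PP$ is exact of size $\alpha$ on $\PB$.
\item[(b)] For each $\eps\in(0,\alpha_*)$ there are tests $\phi_n$, based on $n$ observations, with $\sup_{\vt\in\Xi}|E_\vt\phi_n-\alpha|\to\eps$ and the following property. If $\psi_n$ is exact of size $\alpha$ on $\PP$ and is based on $N\ge n$ observations, where $N/n\to1+\delta$ and $\delta\ge0$, then
\[
\liminf_{n\to\infty}E_{\vt_0}|\psi_n-\phi_n|\ge\tfrac12\alpha_*\,\eps^{\delta/(1+\delta)} .
\]
\item[(c)] For every sequence of nonnegative integers $m_n=o(n)$ there are tests $\phi_n$, based on $n$ observations, with $\sup_{\vt\in\Xi}|E_\vt\phi_n-\alpha|\to0$ and the following property. For large $n$, every test $\psi$ based on $n+m_n$ observations that is exact of size $\alpha$ on $\PP$ has $E_{\vt_0}|\psi-\phi_n|\ge\alpha_*/3$.
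\end{enumerate}
\end{theorem}

Letting $\eps\to0$ in (b) shows that Theorem \ref{main} is false for $\gamma>\delta/(1+\delta)$. Finally, the algebraic part of Assumption \ref{A} cannot be replaced by smoothness.

\begin{theorem}\label{lerch}
Let $\PP$ be the compound Poisson family with
\[
a_k=\mu\,\theta^k(k+1)(k+1+v)^{-\beta},\qquad \mu,v>0,\quad 0<\theta<1,\quad\beta\in\RR .
\]
It satisfies Assumptions \ref{A}(ii) and \ref{T}. For every sample size, a test that is exact of size $\alpha$ on $\PP$ has power $\alpha$ against every law on $\NN$.
\end{theorem}

\section{Application to some specific GP distributions}\label{s:ex}

Tilting replaces $a_k$ by $t^{k+1}a_k$, so Assumption \ref{T} is immediate in the examples below.

\textbf{The Katz family.} Here $a_k=\lambda\theta^k$. On $\Xi=(0,\infty)\times(0,1)$ we get the negative binomial laws, and Assumption \ref{A} holds with $\lambda=a_0$, $\theta=a_1/a_0$ and $h_0=p_0p_1$. By \eqref{clos}, the members of $\PB$ with $p_0p_1>0$ are the solutions of $(k+1)p_{k+1}=(\lambda+\theta k)p_k$. These are the negative binomial, Poisson and binomial laws. Thus $\tilde U_N$ is exact on the whole Katz family. Theorem \ref{pval}(b) makes no claim when the limit $Q$ is Poisson or binomial.

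\textbf{Compound Poisson families.} If the jump law belongs to a power series family, then after reparametrization $a_k=\mu c_k\theta^k$ with known $c_k\ge0$. Suppose that $c_0=1$ and $c_1>0$. Let $\mu>0$, and let $\theta>0$ be smaller than the radius of convergence of $\sum c_kt^k$. Assumption \ref{A} then holds with $\mu=a_0$ and $\theta=a_1/(c_1a_0)$. This covers the following families.
\[
\begin{array}{ll}
\text{Poisson--Poisson (Neyman type A):}&c_k=1/k!\\[2pt]
\text{Poisson--binomial with known index $\nu\ge2$:}&c_k=\binom{\nu-1}{k}\\[2pt]
\text{P\'olya--Aeppli:}&c_k=k+1\\[2pt]
\text{Poisson--inverse Gaussian:}&c_k=\binom{2k}{k}
\end{array}
\]
The three-parameter Poisson--Tweedie family with exponential tails has $a_k=\mu\prod_{j=1}^k(\theta+\beta/j)$, where $\mu>0$, $0<\theta<1$ and $\beta>-\theta$. It also satisfies Assumption \ref{A}, since $a_1/a_0=\theta+\beta$ and $a_2/a_1=\theta+\beta/2$.

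\textbf{The weighted recursion tests.} For weights $0<w_k\le C$, the statistic of \cite{BMJ} is
\[
S_{n,w}=\sum_{k\ge0}w_k\Big\{(k+1)\hat p_{k+1}-\sum_{u=0}^ka_{k-u}(\hat\vt)\hat p_u\Big\}^2 .
\]
We take $\hat\vt$ to be a moment estimator. By this we mean a function of finitely many sample moments that is continuously differentiable near the moments of each $P_\vt$ and returns $\vt$ at those moments. Where it is undefined or falls outside $\Xi$, it is replaced by a fixed point of $\Xi$.

\begin{corollary}\label{boot}
Under Assumption \ref{A}, the parametric bootstrap $p$-value $U_n$ of $S_{n,w}$ is regular. Its exact version satisfies $\tilde U_N-U_N\to0$ in probability under each $P_\vt$ and under all alternatives contiguous to it. The exact test is consistent against every $Q\notin\PB$ under which $U_N\to0$ in probability.
\end{corollary}

Here the two $p$-values are computed from the same $N$ observations.

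\section{Conclusions}\label{s:con}

For rational GP families, exact testing does not require a useful sufficient statistic. Every regular $p$-value has an exactly uniform version, which uses a vanishing proportion of additional data and behaves in the same way along the sequences of Theorem \ref{pval}(b). For families closed under tilting, the exponent $\delta/(1+\delta)$ describes the trade-off between the additional data and the size of the correction. Our constants are not explicit, and we make no claim about performance in moderate samples. Two questions remain open: how to compute the correction efficiently, and what happens near boundary laws such as the Poisson distribution.

\appendix
\section{APPENDIX: Proofs}

To prove Theorem \ref{main}, we approximate $b=\phi-\alpha$ uniformly by a statistic with mean zero on $\PP$. As in Lindeberg's method, we replace the observations one at a time by draws from a fitted null law. The increments have mean zero on $\PP$, and the last term is small because the size error is small. However, the increments are rational functions of the underlying law, and only polynomials have unbiased estimators. We remove this obstacle with H\"ormander's $\bar\partial$ estimate, a standard tool of weighted polynomial approximation. The use of several complex variables to construct similar tests goes back to Linnik \cite{Li}.

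For an integer $K$ we shall censor observations at $K$, replacing $X$ by $\min(X,K)$. For $L\ge K$, $z\in\CC^{L+1}$ and $y\in\CC^{K+1}$, put
\[
y(z)=\Big(z_0,\ldots,z_{K-1},\sum_{k=K}^Lz_k\Big),\qquad\sigma(y)=\sum_{j=0}^Ky_j .
\]
Given $\vt_0\in\Xi$, let $y^0$ be the probability vector of $\min(X,K)$ under $P_{\vt_0}$. Given $r\in(0,1)$, let $\Omega_j$, $j=1,2,3$, be the open cone of all nonzero complex multiples of the vectors
\[
\big(y^0_0,\ y^0_1e^{u_1+\ii\xi_1},\ \ldots,\ y^0_Ke^{u_K+\ii\xi_K}\big),\qquad u,\xi\in\RR^K,\quad|u+\ii\xi|<jr .
\]
Each $y\in\Omega_3$ determines its coordinates $(u,\xi)$. We set $\xi_0=0$.

The first lemma constructs the fitted law $\Phi$. Part (d) expresses that the fit is nearly efficient.

\begin{lemma}\label{fit}
Suppose that Assumption \ref{A} holds. Fix $\vt_0\in\Xi$, a neighbourhood $W'\subset\Xi$ of $\vt_0$, and $\eta\in(0,1)$. There are $K,r,C$ and a positive definite quadratic form $V$ on $\RR^K$ with the following property. For every large $L$ there are homogeneous polynomials $F_0,\ldots,F_L$ on $\CC^{K+1}$, of a common degree at most $CL$, such that $H=\sum_kF_k$ and $\Phi=(F_0,\ldots,F_L)/H$ satisfy:
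\begin{enumerate}\itemsep0pt
\item[(a)] $H(y)z_k=\sigma(y)F_k(y)$ whenever $z=(p_0(\vt),\ldots,p_L(\vt))$, $\vt\in\Xi$ and $y=y(z)$;
\item[(b)] if $\|y\|_1=1$, then $\sum_k|F_k(y)|\le C^L$, and if also $y\in\Omega_3$, then $|H(y)|\ge C^{-L}$;
\item[(c)] if $y\in\Omega_3$ has $\xi=0$, then $\Phi(y)$ is the law $P_\vt(\,\cdot\mid X\le L)$ for some $\vt\in W'$ with $P_\vt(X>L)\le Ce^{-L/C}$;
\item[(d)] $\log\|\Phi(y)\|_1\le V(\xi)\le(1+\eta)\log\{\|y\|_1/|\sigma(y)|\}$ for all $y\in\Omega_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $p_k=p_k(\vt_0)$, $s_k=\nabla\log p_k(\vt_0)$ and $\mathcal I=\sum_kp_ks_ks_k^\top$.

\underline{Step 1: complex parameters.} The partial sums $\sum_{k\le L}R_k$ are at least $1$ at $\vt_0$ and are uniformly bounded on a complex neighbourhood. By Cauchy's estimates, they all have modulus at least $1/2$ on a small complex ball around $\vt_0$. We take the real points of this ball to lie in $W'$. On the ball define $P^L_k=R_k/\sum_{j\le L}R_j$ for $k\le L$. Then $|P^L_k|\le C\tau^k$ with $\tau<1$, and $P_k^L$ converges uniformly to a holomorphic extension of $p_k(\cdot)$. We claim that
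\begin{equation}\label{fisher}
\|P^L(\vt+\ii v)\|_1=1+\tfrac12v^\top\mathcal Iv+o(|v|^2)\quad\text{as }(\vt,v,L)\to(\vt_0,0,\infty),\quad\vt,v\in\RR^d .
\end{equation}

Put $f(t)=P^L_k(\vt+tv/|v|)$. By Cauchy's estimates there are $r_0>0$ and $B_k=C\tau^k$ such that $f(0)\le B_kr_0^2$ and $|f(t)-f(0)-tf'(0)|\le B_k|t|^2$ for complex $|t|\le r_0$. Since $f$ is positive at $t=\pm\{f(0)/B_k\}^{1/2}$, we get $f'(0)^2\le4B_kf(0)$. In particular, $\mathcal I$ is finite. The function $\zeta\mapsto|\zeta|-\re\zeta$ is $2$-Lipschitz, so
\[
|f(\ii|v|)|-\re f(\ii|v|)\le\frac{f'(0)^2|v|^2}{2f(0)}+2B_k|v|^2\le4B_k|v|^2 .
\]
For fixed $k$, the identity $|\zeta|-\re\zeta=(\im\zeta)^2/(|\zeta|+\re\zeta)$ shows that the left side is $\frac12p_k(v^\top s_k)^2+o(|v|^2)$. Since $\sum_kP_k^L=1$, dominated convergence gives \eqref{fisher}.

\underline{Step 2: a nearly efficient estimator.} Let $K>K_0$. In this step sums run over $k<K$. Put
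\[
\bar s=\frac{\sum p_ks_k}{\sum p_k},\qquad\mathcal I_K=\sum p_k(s_k-\bar s)(s_k-\bar s)^\top,\qquad J^0_k=p_k\frac{\partial\rho^0}{\partial y_k}(y^0).
\]
Homogeneity gives $\sum J^0_k=0$, and differentiating \eqref{rho0} gives $\sum J_k^0s_k^\top=\mathrm{Id}$. Hence the differences of the $s_k$ span $\RR^d$, and $\mathcal I_K$ and $\mathcal I$ are positive definite. As $\mathcal I_K\to\mathcal I$, we can fix $K$ such that $\mathcal I\le(1+\eta/3)\mathcal I_K$.

The vectors $J_k=p_k\mathcal I_K^{-1}(s_k-\bar s)$ also satisfy $\sum J_k=0$ and $\sum J_ks_k^\top=\mathrm{Id}$. Define the one-step estimator
\[
\rho(y)=\rho^0(y)+\sum\frac{J_k}{R_k(\vt_0)}\Big\{\frac{y_k}{y_0}-R_k(\rho^0(y))\Big\}.
\]
It is a real rational function of $y_0,\ldots,y_{K-1}$, homogeneous of degree zero, and it equals $\vt$ at the probabilities of $P_\vt$. Its derivative with respect to $u$ at $y^0$, in the direction $\xi$, is
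\[
J^0\xi+\sum J_k\{\xi_k-(s_k-s_0)^\top J^0\xi\}=J\xi,
\]
where $J^0\xi=\sum J_k^0\xi_k$ and $J\xi=\sum J_k\xi_k$. Since $\rho$ is real when $\xi=0$, it follows that $\im\rho(y)=J\xi+o(|\xi|)$ as $(u,\xi)\to0$.

Let $\operatorname{var}(\xi)$ be the variance of $(\xi_0,\ldots,\xi_K)$ under $y^0$. It is a positive definite form on $\RR^K$. The Cauchy--Schwarz inequality gives $(J\xi)^\top\mathcal I_K(J\xi)\le\operatorname{var}(\xi)$. So, as $(u,\xi,L)\to(0,0,\infty)$, \eqref{fisher} and a Taylor expansion give
\[
\log\|P^L(\rho(y))\|_1\le\tfrac12(1+\eta/3)\operatorname{var}(\xi)+o(|\xi|^2),\qquad
\log\frac{\|y\|_1}{|\sigma(y)|}=\tfrac12\operatorname{var}(\xi)+o(|\xi|^2).
\]
Thus (d) holds for $\Phi=P^L\circ\rho$ and $V=\frac12(1+\eta/2)\operatorname{var}$, if $r$ is small and $L$ is large. Part (c) is clear.

\underline{Step 3: clearing denominators.} The coordinates of $\rho$ have a common denominator $h$, equal to $y_0$ times a power of $h_0$. Put $F_k=h^{DL}R_k(\rho)$. These are homogeneous polynomials of degree $DL\deg h$. They give the function $\Phi$ of Step 2, and they satisfy (a). For small $r$, $|h|$ is bounded away from zero on $\Omega_3\cap\{\|y\|_1=1\}$, so both bounds in (b) hold there. The upper bound then holds on a fixed ball around $y^0$. As the degree is at most $CL$, Cauchy's estimates on complex lines through $y^0$ extend it, with a larger $C$, to all $y$ with $\|y\|_1=1$.
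\end{proof}

A homogeneous polynomial $f$ of degree $M\ge1$ on $\CC^{K+1}$ can be written as
\[
f(y)=\sum_{\nu_0+\cdots+\nu_K=M}\hat f(\nu)\binom M\nu y_0^{\nu_0}\cdots y_K^{\nu_K}.
\]
Evaluated at the cell counts of $M$ censored observations, $\hat f$ is an unbiased estimator of $f$. For any measurable function $f$ that is homogeneous of degree $M$, put
\[
\|f\|_*^2=\int_{\CC^K}\frac{|f(1,\zeta)|^2}{(1+\|\zeta\|_1)^{2M}}\,\frac{d\zeta}{(1+|\zeta|^2)^{K+1}},
\]
where $d\zeta$ is Lebesgue measure. For homogeneous $f$ and $g$ we have $\|f\|_*\le C\sup_{\|y\|_1=1}|f|$ and $\|fg\|_*\le\|f\|_*\sup_{\|y\|_1=1}|g|$.

\begin{lemma}\label{coef}
Let $f$ be a homogeneous polynomial of degree $M\ge1$, and let $f=f_1+f_2$ with $f_1,f_2$ measurable and homogeneous of degree $M$. Then
\[
\max_\nu|\hat f(\nu)|\le CM^{K/2}\sup_p\int_{[-\pi,\pi]^K}|f_1(pe^{\ii\xi})|\,d\xi+CM^C\|f_2\|_* .
\]
Here $p$ ranges over positive probability vectors, $pe^{\ii\xi}=(p_je^{\ii\xi_j})_{j\le K}$, and $C$ depends only on $K$.
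\end{lemma}

\begin{proof}
Fourier inversion gives
\[
|\hat f(\nu)|\binom M\nu\prod_jp_j^{\nu_j}\le\int_{[-\pi,\pi]^K}|f(pe^{\ii\xi})|\,d\xi .
\]
Take $p$ proportional to $(\nu_0+1,\nu_1+t_1,\ldots,\nu_K+t_K)$, with $t\in[1,2]^K$. Then $p_j\ge\nu_j/(M+2K+1)$, so Stirling's formula gives $\binom M\nu\prod p_j^{\nu_j}\ge cM^{-K/2}$. Now average over $t$. In the integral of $|f_2|$, substitute $\zeta_j=e^{\ii\xi_j}(\nu_j+t_j)/(\nu_0+1)$. The moduli of the $\zeta_j$ lie between $1/(M+1)$ and $M+2$, and therefore $dt\,d\xi\le CM^C(1+|\zeta|^2)^{-K-1}d\zeta$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Fix a smooth function $\omega$ on $\CC^{K+1}\setminus\{0\}$, homogeneous of degree zero, with $0\le\omega\le1$, $\omega=1$ on $\Omega_1$ and $\omega=0$ outside $\Omega_2$. Products with $\omega$ are extended by zero.

\begin{lemma}\label{dbar}
Let $G$ be holomorphic on $\Omega_3$ and homogeneous of degree $M\ge1$. There is a homogeneous polynomial $\Gamma$ of degree $M$ such that
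\[
\|\Gamma-\omega G\|_*\le C\sup\{|G(y)|:y\in\Omega_3\setminus\Omega_1,\ \|y\|_1=1\},
\]
where $C$ depends only on $\omega$.
\end{lemma}

\begin{proof}
We use H\"ormander \cite[Theorem 4.4.2]{H}: if $\varphi$ is plurisubharmonic on $\CC^K$ and $g$ is a $(0,1)$-form with $\bar\partial g=0$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial v=g$ has a solution with
\[
\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-2}d\zeta\le\int|g|^2e^{-\varphi}d\zeta .
\]
Work in the chart $y=(1,\zeta)$. Take the plurisubharmonic function $\varphi=2M\log(1+\|\zeta\|_1)$ and the compactly supported form $g=\bar\partial(\omega G)=G\bar\partial\omega$. The right side is at most a constant times the square of the supremum in the statement. The left side is at least $\|v\|_*^2$.

The function $\Gamma=\omega G-v$ is entire, and it is square integrable for the weight $e^{-\varphi}(1+|\zeta|^2)^{-2}$. This weight depends only on the moduli $|\zeta_j|$. By Parseval's identity on tori, every monomial in the Taylor series of $\Gamma$ is square integrable too. No monomial of degree above $M$ is, so $\Gamma$ is a polynomial of degree at most $M$. Homogenize it to degree $M$.
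\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $n$ is large, since for bounded $n$ we can take $\mathcal E_n=\emptyset$ and $\psi=\alpha$ and enlarge $C$. Put $b=\phi-\alpha$, so that $|b|\le1$. Choose $B>1$ and $\eta\in(0,1)$ such that
\begin{equation}\label{B}
1-1/B-\eta\ge\gamma,\qquad B(1+\eta)+4\eta<1+\delta .
\end{equation}
In Steps 1--4 we fix $\vt_0\in W$ and use the objects of Lemma \ref{fit}. Let $L=\lfloor c_1n\rfloor$, with $c_1>0$ chosen in Step 2, and put
\[
m=\lceil\eta n\rceil,\qquad m_1=\lceil\{B(1+\eta)-1\}n\rceil+m,\qquad m_2=\deg H,\qquad N'=n+m+m_1+m_2 .
\]

\underline{Step 1: localization.} There is $t\in(0,1)$ such that
\[
\|y\|_1=1,\quad\max_j\big||y_j|-y_j^0\big|\le2t,\quad|\sigma(y)|\ge1-t\qquad\Longrightarrow\qquad y\in\Omega_1 .
\]
Indeed, as $t\to0$, every limit point of such vectors is a unimodular multiple of $y^0$.

Let $\hat\kappa$ be the indicator that the relative frequencies of $m$ censored observations are all within $t$ of the entries of $y^0$. Let $\kappa$ be the corresponding polynomial of degree $m$. For $\|y\|_1=1$ we have $|\kappa(y)|\le\kappa(|y_0|,\ldots,|y_K|)\le1$. If $||y_j|-y^0_j|>2t$ for some $j$, Hoeffding's inequality improves the bound to $e^{-2mt^2}$. Hence, with $c_0=\eta\min(t,2t^2)$,
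\begin{equation}\label{cut}
|\kappa(y)|\,|\sigma(y)|^m\le e^{-c_0n}\qquad\text{if }\|y\|_1=1\text{ and }y\notin\Omega_1 .
\end{equation}

\underline{Step 2: polynomial approximation.} For $0\le i\le n$ and $x\in\{0,\ldots,L\}^{n-i}$, define on $\Omega_3$
\[
g_{i,x}=\sum_{k_1,\ldots,k_i\le L}b(k_1,\ldots,k_i,x)\,\Phi_{k_1}\cdots\Phi_{k_i},\qquad
G_{i,x}=\kappa\,\sigma^{i+m_1+m_2}\,g_{i,x}/H .
\]
We omit $x$ when $i=n$. The function $G_{i,x}$ is holomorphic and homogeneous of degree $i+m+m_1$. Since $g_{0,x}=b(x)$ and $g_{i,x}=\sum_k\Phi_kg_{i-1,(k,x)}$, we have
\begin{equation}\label{Grec}
HG_{0,x}=b(x)\kappa\sigma^{m_1+m_2},\qquad HG_{i,x}=\sigma\sum_{k\le L}F_kG_{i-1,(k,x)}\quad(i\ge1).
\end{equation}
Let $y\in\Omega_3$ and $\|y\|_1=1$. Lemma \ref{fit}(d) gives $|g_{i,x}|\le\|\Phi\|_1^i\le|\sigma|^{-(1+\eta)i}$. As $|\sigma|\le1$ and $m_1\ge\eta n+m$, it follows that $|G_{i,x}|\le C^L|\kappa||\sigma|^m$. By \eqref{cut} and Lemma \ref{dbar}, there are homogeneous polynomials $\Gamma_{i,x}$ of the same degrees with
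\[
\|\Gamma_{i,x}-\omega G_{i,x}\|_*\le C^Le^{-c_0n}.
\]
They satisfy \eqref{Grec} up to the errors
\[
\Upsilon_{0,x}=H\Gamma_{0,x}-b(x)\kappa\sigma^{m_1+m_2},\qquad
\Upsilon_{i,x}=H\Gamma_{i,x}-\sigma\sum_{k\le L}F_k\Gamma_{i-1,(k,x)}\quad(i\ge1).
\]
Each $\Upsilon_{i,x}$ is a homogeneous polynomial of degree $N'-n+i$. Subtract \eqref{Grec} multiplied by $\omega$, and use Lemma \ref{fit}(b). For $i=0$ there is the additional term $(1-\omega)b(x)\kappa\sigma^{m_1+m_2}$, which is controlled by \eqref{cut}. We obtain
\begin{equation}\label{small}
\|\Upsilon_{i,x}\|_*\le C^Le^{-c_0n},\qquad\|H(\Gamma_n-\omega G_n)\|_*\le C^Le^{-c_0n}.
\end{equation}
The constants $C$ and $c_0$ do not depend on $L$, $n$ or $b$. Now choose $c_1$ so small that $C^L\le e^{c_0n/2}$ and $m_2\le m$. By \eqref{B}, $N'+m\le N$ for large $n$. Lemma \ref{coef} with $f_1=0$ gives
\begin{equation}\label{ups}
\max_{i,x,\nu}|\hat\Upsilon_{i,x}(\nu)|\le Ce^{-cn}.
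\end{equation}

\underline{Step 3: the last term.} We show that
\begin{equation}\label{last}
\max_\nu\big|\widehat{H\Gamma_n}(\nu)\big|\le C\eps^\gamma+Ce^{-cn}.
\end{equation}
By Lemma \ref{fit}(c), at the points of $\Omega_3$ with $\xi=0$ we have
\[
|g_n|\le\eps':=\min\{1,\ \eps+2nCe^{-L/C}\}.
\]
Put $\ell=\min\{\log(1/\eps'),c_2n\}$, where $c_2>0$ is small. For $y\in\Omega_2$ with coordinates $(u,\xi)$, put $A=nV(\xi)$. We claim that
\begin{equation}\label{three}
\log|g_n(y)|\le-\gamma\ell+BA .
\end{equation}

This is clear if $\xi=0$. If $A\ge\ell$, Lemma \ref{fit}(d) gives $\log|g_n|\le A\le BA-(B-1)\ell$, and $B-1\ge\gamma$. In the remaining case $0<A<\ell$ we use a three-lines argument. Put $T=(\ell/A)^{1/2}>1$. Let $f(\zeta)$ be the value of $g_n$ at the point obtained from $y$ by replacing $u+\ii\xi$ with $u+\zeta\xi$. Consider the rectangle
\[
|\re\zeta|\le T\sqrt{2/\eta},\qquad0\le\im\zeta\le T .
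\]
On it $|\zeta\xi|\le C(\ell/n)^{1/2}<r$, if $c_2$ is small. So $f$ is holomorphic there, and $\log|f(\zeta)|\le A(\im\zeta)^2\le\ell$. On the lower side, $\log|f|\le-\ell$. The harmonic function
\[
-\ell+2\ell\,\frac{\im\zeta}{T}+\eta\ell\Big\{1+\frac{\re(\zeta^2)}{T^2}\Big\}
\]
is at least $-\ell$ on the lower side and at least $\ell$ on the other three. It therefore dominates the subharmonic function $\log|f|$. At $\zeta=\ii$ this gives
\[
\log|g_n(y)|\le-\ell+2\sqrt{A\ell}+\eta\ell\le-(1-1/B-\eta)\ell+BA,
\]
and \eqref{three} follows from \eqref{B}.

Put $f_1=\omega HG_n=\omega\kappa\sigma^{n+m_1+m_2}g_n$. For $y\in\Omega_2$ with $\|y\|_1=1$, Lemma \ref{fit}(d) gives $|\sigma|\le e^{-V(\xi)/(1+\eta)}$. Since $n+m_1\ge B(1+\eta)n+m$, \eqref{three} yields
\[
|f_1(y)|\le e^{-\gamma\ell}e^{-mV(\xi)/(1+\eta)}\le e^{-\gamma\ell}e^{-cn|\xi|^2}.
\]
Thus $\int|f_1(pe^{\ii\xi})|\,d\xi\le Cn^{-K/2}e^{-\gamma\ell}$ for every $p$. Apply Lemma \ref{coef} with $f_2=H(\Gamma_n-\omega G_n)$ and $M=N'\le Cn$. In view of \eqref{small} and $e^{-\gamma\ell}\le\eps^\gamma+Ce^{-cn}$, this proves \eqref{last}.

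\underline{Step 4: an unbiased estimator of zero.} For $z\in\CC^{L+1}$ write $z^x=\prod_jz_{x_j}$, and evaluate polynomials in $y$ at $y(z)$. Define
\[
\mathcal Z(z)=\sum_{i=1}^n\ \sum_{x\in\{0,\ldots,L\}^{n-i}}\ \sum_{k\le L}z^x\,(Hz_k-\sigma F_k)\,\Gamma_{i-1,(k,x)} .
\]
This is a homogeneous polynomial of degree $N'$. By Lemma \ref{fit}(a) it vanishes on $\PP$, and hence on $\PB$. With $\Sigma_i=\sum_xz^xH\Gamma_{i,x}$, its $i$th term equals $\Sigma_{i-1}-\Sigma_i+\sum_xz^x\Upsilon_{i,x}$. The sum telescopes, and gives
\begin{equation}\label{tele}
\mathcal Z(z)=\kappa\sigma^{m_1+m_2}\sum_xb(x)z^x-H\Gamma_n+\sum_{i=0}^n\sum_xz^x\Upsilon_{i,x}.
\end{equation}
Let $\nu_{j:k}$ be the vector of censored cell counts of $X_j,\ldots,X_k$. If $X_1,\ldots,X_{N'}\le L$, put
\[
Z=\re\Big\{b(X_1,\ldots,X_n)\,\hat\kappa(\nu_{n+1:n+m})-\widehat{H\Gamma_n}(\nu_{1:N'})+\sum_{i=0}^n\hat\Upsilon_{i,(X_1,\ldots,X_{n-i})}(\nu_{n-i+1:N'})\Big\},
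\]
and put $Z=0$ otherwise. By \eqref{tele}, $E_QZ=\re\mathcal Z(Q\{0\},\ldots,Q\{L\})$ for every law $Q$. Let $\mathcal E$ be the event that $X_1,\ldots,X_{N'}\le L$ and $\hat\kappa(\nu_{n+1:n+m})=1$. Using \eqref{ups} and \eqref{last}, we conclude that
\begin{equation}\label{Z}
E_QZ=0\quad\text{for all }Q\in\PB,\qquad\sup|Z-b\,I(\mathcal E)|\le\Delta':=C\eps^\gamma+Ce^{-cn}.
\end{equation}

\underline{Step 5: covering $W$.} To each $\vt_0\in W$ attach the open set of those $\vt$ whose censored probabilities differ from those of $\vt_0$ by less than $t/4$. Finitely many of these sets cover $W$. Index their centres by $j$, with associated $K_j$, $t_j$, $L_j$, $Z^{(j)}$ and $\mathcal E^{(j)}$.

The last $m$ of the $N$ observations have not been used. From them, select the first $j$, if there is one, for which the frequencies censored at $K_j$ are within $t_j/2$ of the probabilities at the $j$th centre. Put $Z=Z^{(j)}$ if $j$ is selected, and $Z=0$ if none is. Let $\mathcal E_n$ be the event that some $j$ is selected and $\mathcal E^{(j)}$ occurs. By independence, \eqref{Z} holds for this $Z$ and $\mathcal E_n$.

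Put $\alpha_*=\min(\alpha,1-\alpha)$ and
\[
\psi=\alpha+\frac{Z}{1+\Delta'/\alpha_*}.
\]
Since $-\alpha-\Delta'\le Z\le1-\alpha+\Delta'$, the function $\psi$ takes values in $[0,1]$, and $|\psi-\alpha-Z|\le\Delta'/\alpha_*$. This proves (a).

For (b), let $Q$ be within $t_*=\min_jt_j/8$ of some $P_\vt$ with $\vt\in W$. By Hoeffding's inequality, outside an event of probability $Ce^{-cn}$, all the frequencies used in the selection and in the indicators $\hat\kappa$ are within $t_*$ of their means. In that case some $j$ is selected, and its indicator $\hat\kappa$ equals one. So $\mathcal E_n$ occurs unless an observation exceeds $\min_jL_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pval}]
Let $W_j$ be compact sets with union $\Xi$, each contained in the interior of the next. Choose homogeneous polynomials $f_1,f_2,\ldots$ that vanish on $\PP$ and span all those used to define $\PB$. After scaling, $f_i(Q)=E_Qu_i$, where $u_i$ is a function of $\deg f_i$ observations and $|u_i|\le1$. Define the increasing sets of laws
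\begin{align*}
\mathcal A_j&=\{Q:E_Q(X^{1+1/j})\le j,\ |h_0(Q)|\ge1/j,\ \rho^0(Q)\in W_j\},\\
\mathcal B_j&=\{Q:\max_{i\le j}|f_i(Q)|>1/j\}.
\end{align*}
For each sequence in (b) there is a $j$ such that $Q_N\in\mathcal A_j\cup\mathcal B_j$ for all large $N$.

Fix $j\ge2$ and put $n=\lfloor N/(1+3/j)\rfloor$. For large $N$ we construct a $p$-value $\tilde U_{N,j}$ that is exactly uniform on $\PB$ and satisfies
\begin{equation}\label{stage}
\sup_{Q\in\mathcal A_j\cup\mathcal B_j}{\Pr}_Q(|\tilde U_{N,j}-U_n|>1/j)\to0\qquad(N\to\infty).
\end{equation}
This suffices. Indeed, choose $N_2<N_3<\cdots$ such that the supremum is at most $1/j$ for $N\ge N_j$, and use stage $j$ when $N_j\le N<N_{j+1}$. For $N<N_2$, take $n_N=N$ and an independent uniform variable.

\underline{Near the family.} Divide $[0,1]$ into intervals $I_1,\ldots,I_j$ of equal length, and put $\phi_k=\Pr(U_n\in I_k\mid X_1,\ldots,X_n)$. By regularity, $E_\vt\phi_k\to1/j$ uniformly on $W_{j+1}$. Apply Theorem \ref{main} to $\phi_1,\ldots,\phi_{j-1}$, with $\alpha=\delta=1/j$, $W=W_j$ and $W'=W_{j+1}$. Call the resulting tests $\psi_k$, and put $\psi_j=1-\sum_{k<j}\psi_k$. Every $\psi_k$ has mean $1/j$ on $\PB$, and
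\[
\max_{k\le j}\ \sup\big|\psi_k-1/j-(\phi_k-1/j)I(\mathcal E_n)\big|\le\Delta_N
\]
for some numbers $\Delta_N\to0$. Let $\mathcal A_j'$ be the set of laws in $\mathcal A_j$ at distance less than $c$ from $\{P_\vt:\vt\in W_j\}$, with $c$ as in Theorem \ref{main}. By Theorem \ref{main}(b) and Markov's inequality, $\Pr_Q(\mathcal E_n)\to1$ uniformly on $\mathcal A'_j$.

\underline{Away from the family.} The set $\mathcal A_j\setminus\mathcal A_j'$ is tight and closed, hence compact. By \eqref{clos} it does not meet $\PB$. The sets $\mathcal B_{j'}$ are open and cover the complement of $\PB$, so $\mathcal A_j\setminus\mathcal A_j'\subset\mathcal B_{j'}$ for some $j'\ge j$.

We now produce fair coins, in the manner of von Neumann \cite{vN}. Split the last $N-\lceil(1+1/j)n\rceil$ observations into $j'$ groups of nearly equal size. Cut group $i$ into blocks of length $\deg f_i$, and for each block toss a coin with probability of heads $(1+u_i)/2$. Under $Q$ the coins are independent, with probability of heads $\{1+f_i(Q)\}/2$. Let $\mathcal F$ be the event that, in some group, the proportion of heads differs from $1/2$ by more than $1/(4j')$. Its probability $\beta_N$ is the same for all $Q\in\PB$, and $\beta_N\to0$. Also $\Pr_Q(\mathcal F)\to1$ uniformly on $\mathcal B_{j'}$.

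\underline{Combination.} Put
\[
\mu_k^0=\psi_k+(\phi_k-1/j)\,I(\mathcal E_n^c)\,\frac{I(\mathcal F)-\beta_N}{1-\beta_N},\qquad\Delta_N'=\Delta_N+\frac{\beta_N}{1-\beta_N}.
\]
The $\mu^0_k$ sum to one. They have mean $1/j$ on $\PB$, because $\mathcal F$ is independent of the other terms. They are within $\Delta_N'$ of $\phi_k$ on $\mathcal E_n\cup\mathcal F$, and within $\Delta'_N$ of $1/j$ elsewhere. Hence
\[
\mu_k=\frac{\mu_k^0+\Delta_N'}{1+j\Delta_N'},\qquad k\le j,
\]
is a probability vector with means $1/j$ on $\PB$, and $\mu_k-\phi_k\to0$ uniformly on $\mathcal E_n\cup\mathcal F$.

Given the data and the coins, draw an index from $(\mu_k)$, maximally coupled with the index of the interval that contains $U_n$. Then draw $\tilde U_{N,j}$ uniformly from the selected interval. It is exactly uniform on $\PB$. Since $\Pr_Q(\mathcal E_n\cup\mathcal F)\to1$ uniformly on $\mathcal A_j\cup\mathcal B_j$, \eqref{stage} follows.
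\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) Let $\psi$ be exact on $\PP$ and based on $N$ observations. Put
\begin{equation}\label{grade}
f_s(z)=\sum_{x_1+\cdots+x_N=s}\{\psi(x)-\alpha\}z^x,\qquad s\ge0 .
\end{equation}
This is a homogeneous polynomial in $z_0,\ldots,z_s$. Assumption \ref{T} gives $\sum_st^sf_s(P_\vt)=0$ for $0<t<1$. So each $f_s$ vanishes on $\PP$, and hence on $\PB$. Summing over $s$ proves (a). The argument also shows that
\begin{equation}\label{cond}
E_\vt(\psi\mid X_1+\cdots+X_N)=\alpha .
\end{equation}

(b) Let $\mu_0$ and $\sigma_0^2$ be the mean and variance of $P_{\vt_0}$, and define $t>0$ by $\eps=\alpha_*e^{-t^2/2}$. Put
\[
Y_n=\frac{\sum_{i\le n}(X_i-\mu_0)}{\sigma_0\sqrt n},\qquad\chi_n(p)=\big(1-n^{1/4}\sup_k|p_k-p_k(\vt_0)|\big)_+,
\]
and let $\phi_n=\alpha+\alpha_*\chi_n(\hat p)\cos(tY_n)$.

Under any law $p$ we have $E\sup_k|\hat p_k-p_k|\le n^{-1/2}$. So replacing $\chi_n(\hat p)$ by $\chi_n(P_\vt)$ changes $E_\vt\phi_n$ by at most $n^{-1/4}$. If $\chi_n(P_{\vt_n})>0$, then $\vt_n\to\vt_0$ by \eqref{rho0}. The central limit theorem then gives $|E_{\vt_n}e^{\ii tY_n}|\to e^{-t^2/2}$. Also $E_{\vt_0}\cos(tY_n)\to e^{-t^2/2}$. Hence $\sup_\vt|E_\vt\phi_n-\alpha|\to\eps$.

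Put $Y'_n=(n/N)\sum_{i\le N}(X_i-\mu_0)/(\sigma_0\sqrt n)$. Under $P_{\vt_0}$, $\chi_n(\hat p)\to1$ in probability. Moreover, $(Y'_n,Y_n-Y_n')$ converges in law to a pair $(Y',Y'')$ of independent centred normal variables, where $Y''$ has variance $\delta/(1+\delta)$. By \eqref{cond},
\[
E_{\vt_0}|\phi_n-\psi_n|\ge E_{\vt_0}\{(\phi_n-\alpha)\cos(tY_n')\}\ \longrightarrow\ \alpha_*\,E\cos(tY'')\,E\cos^2(tY').
\]
Here $E\cos^2(tY')\ge1/2$, and $E\cos(tY'')=(\eps/\alpha_*)^{\delta/(1+\delta)}\ge\eps^{\delta/(1+\delta)}$.

(c) Apply (b) with $N=n+m_n$ and $\delta=0$. The lower bound in the last display does not depend on $\psi_n$. So, for each $\eps$ and all large $n$, the size error is at most $2\eps$ and the lower bound is at least $\alpha_*/3$. Now let $\eps=\eps_n$ tend to zero slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lerch}]
The two assumptions are immediate. Let $\psi$ be exact on $\PP$. The proof of Theorem \ref{sharp}(a) used only Assumption \ref{T}, so the polynomials \eqref{grade} vanish on $\PP$. By \eqref{rec}, the map $(a_0,\ldots,a_{s-1})\mapsto(R_1,\ldots,R_s)$ is a polynomial bijection of $\RR^s$. Regard $f_s(1,R_1,\ldots,R_s)$ as a polynomial in $a_0,\ldots,a_{s-1}$.

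Fix $\mu$, $\theta$ and a transcendental $v$. As a function of $\beta$, the monomial $\prod_ka_k^{j_k}$ is a nonzero multiple of $\{\prod_k(k+1+v)^{j_k}\}^{-\beta}$. Distinct monomials give distinct bases, and so they are linearly independent. (A similar argument appears in \cite[Example 2]{Mc}.) Thus $f_s(1,\cdot)$ is identically zero, and by homogeneity so is $f_s$. Therefore $E_Q\psi-\alpha=\sum_sf_s(Q)=0$ for every law $Q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{boot}]
Let $\vt_n\to\vt\in\Xi$. Near $\vt$ we have $p_k\le C\tau^k$ with $\tau<1$. Let $\mathcal H$ be the Hilbert space of real sequences with squared norm $\sum_k\tau^{-k/2}z_k^2$. Under $P_{\vt_n}$, the process $\mathbb G_n=\sqrt n(\hat p-P_{\vt_n})$ converges in law in $\mathcal H$ to a centred Gaussian element $\mathbb G$ whose law depends only on $\vt$. Indeed, the finite-dimensional laws converge, and $E\,\mathbb G_{n,k}^2\le C\tau^k$.

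Moments are continuous linear functionals on $\mathcal H$, and $\vt\mapsto(a_k(\vt))_k$ is analytic with values in $\ell^1$. So, with probability tending to one, $S_{n,w}=\|\mathcal T(\hat p)\|_w^2$. Here $\|z\|_w^2=\sum w_kz_k^2$, and the residual map $\mathcal T$ is continuously differentiable near $P_\vt$ and vanishes on $\PP$. With $\mathcal T'$ its derivative at $P_\vt$,
\[
nS_{n,w}=\|\mathcal T'\mathbb G_n\|_w^2+o_P(1).
\]
The operator $\mathcal T'$ differs by one of finite rank from $z\mapsto\big((k+1)z_{k+1}-\sum_ua_{k-u}(\vt)z_u\big)_k$, whose kernel has dimension one. Hence the kernel of $\mathcal T'$ has finite dimension. As all $p_k$ are positive, $\mathbb G$ is not concentrated on such a subspace. So $\|\mathcal T'\mathbb G\|_w^2$ has a continuous distribution function $F$.

The limit is the same for every sequence tending to $\vt$, and $\hat\vt\to\vt$ in probability. By P\'olya's theorem, the bootstrap distribution function converges to $F$ uniformly, in probability. Thus
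\[
U_n=1-F(\|\mathcal T'\mathbb G_n\|_w^2)+o_P(1),
\]
which proves regularity.

Under a fixed $P_\vt$, $E\|\mathbb G_N-\mathbb G_{n_N}\|_{\mathcal H}^2=2\{1-(n_N/N)^{1/2}\}E\|\mathbb G_1\|_{\mathcal H}^2\to0$. Hence $U_N-U_{n_N}\to0$ in probability, and Theorem \ref{pval}(b) gives $\tilde U_N-U_N\to0$. This convergence carries over to contiguous alternatives by the definition of contiguity. The last assertion is Theorem \ref{pval}(b) with $Q_N=Q$.
\end{proof}

\end{document}
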